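\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}

\title{\Large\bf Uniqueness of the Viscosity Solution Does Not Imply
Uniqueness for Reflected BSDEs with Interconnected Obstacles and
Non-Monotone, Non-Lipschitz Drivers}
\author{Claude}
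\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamad\`ene, Mnif and Neffati \cite{HMN} deduced uniqueness for systems of PDEs
with interconnected obstacles and non-monotone Lipschitz drivers from
uniqueness for the associated reflected BSDEs. We show that the two uniqueness
properties can differ as soon as the modulus of continuity of the drivers in
$y$ fails Osgood's condition. For each such concave modulus and each number
$m\ge3$ of modes, we construct smooth bounded drivers, with a Brownian state and
unit switching costs, having the following property. For every admissible
terminal payoff, the PDE system has a unique continuous viscosity solution of
polynomial growth, which is Lipschitz in the payoff, while the reflected BSDEs
started at time $0$ have a continuum of non-Markovian solutions. With two modes
the PDE statement is the same, and non-uniqueness is obtained for the zero
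payoff. Only one of the usual monotonicity requirements is violated. No such
example exists for an Osgood modulus or, when the diffusion is non-degenerate,
for drivers which are non-decreasing in the off-diagonal variables.
\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Viscosity solution;
Reflected backward stochastic differential equations; Markovian solution;
Non-uniqueness; Osgood condition.

\section{Introduction}

The purpose of this paper is to determine how far the probabilistic approach to
uniqueness can reach for the following system of partial differential equations
(PDEs): for $i\in\cI:=\{1,\dots,m\}$,
\begin{equation}\label{pde}
\begin{cases}
\min\Big\{u^i-\max\limits_{j\ne i}(u^j-g_{ij})\,;\
-\partial_tu^i-\mathcal Lu^i-f_i(t,x,u,\sigma^\top D_xu^i)\Big\}=0
\quad\text{on }[0,T)\times\R^k,\\
u^i(T,x)=h_i(x).
\end{cases}
\end{equation}
Here $u=(u^i)_{i\in\cI}$, and
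$\mathcal L=b^\top D_x+\frac12\mathrm{Tr}[\sigma\sigma^\top D^2_{xx}]$ is the
generator of a diffusion $X=X^{t,x}$.

Such systems describe the value of a plant which can be operated in $m$ modes.
The process $X$ is a market factor, $f_i$ is the running profit in mode $i$, and
$g_{ij}$ is the cost of passing from $i$ to $j$. With recursive preferences the
profit depends on the continuation values themselves, so a valuation has to be
self-consistent. The solutions of \eqref{pde} are self-consistent valuations
which use only the present state. Those which may use the whole past are the
solutions of the following system of reflected backward stochastic differential
equations (RBSDEs): for $i\in\cI$ and $s\in[t,T]$,
\begin{equation}\label{rbsde}
\begin{cases}
Y^i_s=h_i(X_T)+\int_s^Tf_i(r,X_r,Y_r,Z^i_r)\,dr+K^i_T-K^i_s-\int_s^TZ^i_r\,dB_r,\\[1mm]
Y^i_s\ge\max_{j\ne i}\big(Y^j_s-g_{ij}(s,X_s)\big),\\[1mm]
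\int_t^T\big[Y^i_r-\max_{j\ne i}\big(Y^j_r-g_{ij}(r,X_r)\big)\big]\,dK^i_r=0.
\end{cases}
\end{equation}

For Lipschitz drivers both systems are well understood. System \eqref{rbsde} was
solved by Hu and Tang \cite{HT}, by Hamad\`ene and Zhang \cite{HZ}, and, with no
monotonicity assumption, by Chassagneux, Elie and Kharroubi \cite{CEK}.
Hamad\`ene and Morlais \cite{HM} solved \eqref{pde} when the maps
$y^j\mapsto f_i$, $j\ne i$, are all non-decreasing or all non-increasing. These
are conditions (H4)-(i) and (H4)-(ii) below. Hamad\`ene, Mnif and Neffati
\cite{HMN} removed these conditions by deducing uniqueness for \eqref{pde} from
uniqueness for \eqref{rbsde}, and so brought the two theories into agreement.

Their deduction does not need Lipschitz continuity in $y$
(Proposition~\ref{prop:freeze}). One may therefore ask whether it always
suffices: \emph{if \eqref{pde} is well posed, must \eqref{rbsde} have a unique
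solution?} The forward analogue is true. By Krylov's selection theorem, a
martingale problem with bounded continuous coefficients which has only one
strong Markov family of solutions is well posed \cite[Section 12.2]{SV}. For
backward systems, uniqueness is sometimes stated only among Markovian solutions,
as in \cite{HMN2,HMN3} for RBSDEs with jumps and in \cite[Theorem 2.9]{XZ} for
quadratic BSDEs. The examples of non-uniqueness known to us do not answer the
question. Either they already have several Markovian solutions, as in
\cite{DH,Xing}, or their data are path dependent, as in \cite{Wang}.

We show that the answer is negative, and we locate the threshold. Let $\omega$
be any concave modulus with $\int_0^1dr/\omega(r)<\infty$. Let $X$ be a
one-dimensional Brownian motion, let $g_{ij}=1$ for $i\neq j$, and let $m\ge3$.
Theorem~\ref{thm:main} gives bounded $C^\infty$ drivers, independent of $z$ and
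with modulus $\omega$ in $y$, such that for \emph{every} admissible terminal
payoff $h$:
\begin{itemize}
\item[a)] system \eqref{pde} has a unique continuous viscosity solution of
polynomial growth, and this solution is Lipschitz in $h$ for the uniform norm;
\item[b)] system \eqref{rbsde}, started at any $(t,x)$ with $t<T/3$, has exactly
one Markovian solution and a continuum of other solutions.
\end{itemize}
The only requirement of (H4)-(i) which fails is that $f_1$ be non-decreasing in
$y^2$. For $m=2$ the drivers satisfy (H4)-(ii), a) holds for every $h$, and b)
holds when $h_1=0$.

Both departures from the classical assumptions are needed. If
$\int_0^1dr/\omega(r)=\infty$, both systems are uniquely solvable. If (H4)-(i)
holds and the diffusion is non-degenerate, the two uniqueness properties are
equivalent for every $\omega$. These two facts (Theorem~\ref{thm:pos}) are
adaptations of known arguments, and the contribution of the paper is the example.
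It shows that monotonicity, which \cite{HMN} proved to be superfluous for
Lipschitz drivers, matters again beyond Osgood's condition.

Section 2 fixes the setting. Section 3 treats the cases in which the two
uniqueness problems agree. Section 4 contains the construction. In Section 5 we
show that, even for Lipschitz drivers, the stability constants of the two systems
can differ by a factor exponential in the Lipschitz constant. We also give an
example without obstacles, for the zero terminal value.

\section{Preliminaries and notations}

Fix $T>0$ and $m\ge2$. Let $B$ be a $d$-dimensional Brownian motion with
augmented filtration $(\cF_s)_{s\le T}$. On $\R^m$, $|\cdot|$ is the maximum
norm and inequalities are componentwise. The symbol $\|\cdot\|_\infty$ denotes
the supremum norm of a function or the essential supremum norm of a random
variable. On a given time interval we use the following spaces:
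\begin{itemize}
\item[a)] $\mathcal S^2$, the continuous adapted processes with
$\E[\sup_s|Y_s|^2]<\infty$;
\item[b)] $\mathcal A^2$, the non-decreasing elements of $\mathcal S^2$ which
start from $0$;
\item[c)] $\mathcal H^2$, the progressively measurable processes with
$\E[\int|Z_s|^2ds]<\infty$.
\end{itemize}
Martingales are taken in their continuous versions. The coefficients $b$ and
$\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The
$\R^k$-valued process $X=X^{t,x}$ solves
$dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s$ on $[t,T]$, with $X_t=x$.

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is an
\emph{Osgood modulus} if $\int_0^1dr/\omega(r)=\infty$. The assumptions below
are those of \cite{HMN}, except that $\omega$ need not be linear.

\begin{itemize}
\item[\textbf{(H1)$_\omega$}] Each $f_i(t,x,y,z)$ is continuous in $(t,x)$,
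uniformly in $(y,z)\in\R^m\times\R^d$. The function $f_i(t,x,0,0)$ grows at most
polynomially in $x$. For some constant $C_z\ge0$,
\[
|f_i(t,x,y,z)-f_i(t,x,y',z')|\le\omega(|y-y'|)+C_z|z-z'|.
\]
\item[\textbf{(H2)}] The costs $g_{ij}(t,x)$ are continuous, non-negative and of
polynomial growth, and $g_{ii}=0$. For distinct $i_1,\dots,i_l$ with $l\ge2$, we
have $g_{i_1i_2}+\dots+g_{i_li_1}>0$ everywhere.
\item[\textbf{(H3)}] The payoff $h$ is \emph{admissible}: it is continuous, of
polynomial growth, and $h_i\ge\max_{j\ne i}(h_j-g_{ij}(T,\cdot))$ for all $i$.
\item[\textbf{(H4)}] (i) $f_i$ is non-decreasing in $y^j$ for all $j\ne i$.\\
(ii) $f_i$ is non-increasing in $y^j$ for all $j\ne i$.
\end{itemize}
Neither part of (H4) is assumed unless stated. The drivers are called
\emph{Lipschitz} if (H1)$_\omega$ holds with a linear $\omega$.

\begin{definition}
A \emph{viscosity solution} of \eqref{pde} is a continuous function
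$u:[0,T]\times\R^k\to\R^m$ of polynomial growth, with $u(T,\cdot)=h$, which has
the following property. If $\phi\in C^{1,2}$ and $u^i-\phi$ has a local minimum
(resp.\ maximum) at $(t,x)$ with $t<T$, then at that point
\[
\min\Big\{u^i-\max_{j\ne i}(u^j-g_{ij})\,;\
-\partial_t\phi-\mathcal L\phi-f_i(t,x,u,\sigma^\top D_x\phi)\Big\}\ge0
\quad(\text{resp.}\le0).
\]
\end{definition}

We use the usual stability property, which requires no monotonicity: if
viscosity solutions converge locally uniformly to a function of polynomial
growth, and their drivers converge uniformly, then the limit is a viscosity
solution for the limiting drivers.

\begin{definition}
A \emph{solution} of \eqref{rbsde} is a family $(Y^i,Z^i,K^i)_{i\in\cI}$ in
$\mathcal S^2\times\mathcal H^2\times\mathcal A^2$ which satisfies
\eqref{rbsde} on $[t,T]$. It is \emph{Markovian} if, for each $s\in[t,T]$,
$Y_s$ is almost surely equal to a Borel function of $X_s$.
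\end{definition}

Since $Y$ determines $Z$ and $K$, we often call $Y$ the solution. We also
consider \eqref{rbsde} with $h(X_T)$ replaced by a square integrable
$\cF_T$-measurable vector $\xi$ which satisfies the obstacle constraints. If in
addition $f_i(r,X_r,Y_r,Z^i_r)$ is replaced by a given process
$F^i\in\mathcal H^2$, we speak of the system with \emph{driver processes}
$(F^i)_{i\in\cI}$.

\begin{theorem}[{\cite[Theorems 3.2 and 4.2]{HMN}, see also \cite{CEK,HM}}]
\label{thm:known}
Assume that the drivers are Lipschitz and that (H2) and (H3) hold. Then
\eqref{pde} has a unique viscosity solution $u$. For every $(t,x)$, system
\eqref{rbsde} has a unique solution, and $Y_s=u(s,X_s)$ on $[t,T]$.
\end{theorem}

\section{Connection between the two uniqueness problems}

In this section (H1)$_\omega$, (H2) and (H3) are in force. We begin with the
freezing argument of \cite{HMN}.

\begin{proposition}\label{prop:freeze}
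If $u$ is a viscosity solution of \eqref{pde}, then for every $(t,x)$ the
process $u(s,X_s)$ is a Markovian solution of \eqref{rbsde}. Hence uniqueness
for \eqref{rbsde} at every $(t,x)$ implies uniqueness for \eqref{pde}.
\end{proposition}

\begin{proof}
The drivers $\hat f_i(t,x,z):=f_i(t,x,u(t,x),z)$ do not depend on $y$ and are
Lipschitz in $z$. They are continuous in $(t,x)$ uniformly in $z$, and
$\hat f_i(t,x,0)$ has polynomial growth because $\omega$ has at most linear
growth. The function $u$ is a viscosity solution for $\hat f$. By
Theorem~\ref{thm:known}, $u(s,X_s)$ solves the RBSDEs with drivers $\hat f$, and
therefore those with drivers $f$.
\end{proof}

For a progressively measurable $\beta$ with $|\beta|\le C_z$, let $\E^\beta$ be
the expectation under the Girsanov measure for which $B-\int\beta\,dr$ is a
Brownian motion. Set $\cE[\cdot]:=\sup_\beta\E^\beta[\cdot]$. The
Cauchy--Schwarz inequality gives
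\begin{equation}\label{L2}
\cE[|\zeta|]\le e^{C_z^2T/2}\,\E[|\zeta|^2]^{1/2}.
\end{equation}
The next lemma is a form of the verification argument of \cite{HT,HZ,CEK}.

\begin{lemma}\label{lem:est}
Let $(Y,Z,K)$ and $(\tilde Y,\tilde Z,\tilde K)$ solve the systems with driver
processes $(F^i)$ and $(\tilde F^i)$, with the same costs and arbitrary terminal
values. Suppose that $\gamma\in\mathcal H^2$ is non-negative and that, for
every $i$,
\[
F^i-\tilde F^i\le\gamma+C_z|Z^i-\tilde Z^i|\quad\text{on }\{Y^i>\tilde Y^i\}.
\]
Put $U:=\max_i(Y^i-\tilde Y^i)^+$. Then for $t\le s\le s'\le T$ there is $\beta$
with $|\beta|\le C_z$ such that
\begin{equation}\label{est}
U_s\le\E^\beta\Big[U_{s'}+\int_s^{s'}\gamma_r\,dr\,\Big|\,\cF_s\Big].
\end{equation}
In particular, $\cE[U_s]\le\cE[U_{s'}+\int_s^{s'}\gamma_r\,dr]$.
\end{lemma}

\begin{proof}
Write $\delta^i:=Y^i-\tilde Y^i$. Let $\tau_0=s$, and let $\alpha_0$ be the
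smallest index which maximizes $\delta^i_s$. Let $\tau_{n+1}$ be the first time
in $[\tau_n,s']$ at which $Y^{\alpha_n}$ equals its obstacle, or $s'$ if there
is none. If $\tau_{n+1}<s'$, let $\alpha_{n+1}\neq\alpha_n$ be the smallest
index which attains that obstacle. Otherwise put $\alpha_{n+1}=\alpha_n$.

Almost surely $\tau_n=s'$ for large $n$. If not, the transitions
$(\alpha_n,\alpha_{n+1})$ which occur infinitely often contain a cycle. By
continuity, $Y^i=Y^j-g_{ij}$ at time $\lim_n\tau_n$ for each edge $(i,j)$ of
this cycle. Summing over the cycle contradicts (H2).

On $[\tau_n,\tau_{n+1})$ put $V:=Z^{\alpha_n}-\tilde Z^{\alpha_n}$ and
$\beta:=C_zV/|V|$, with $0/0=0$. The process $K^{\alpha_n}$ is constant on
$[\tau_n,\tau_{n+1}]$, and $\tilde K^{\alpha_n}$ is non-decreasing. Tanaka's
formula therefore gives
\[
(\delta^{\alpha_n}_{\tau_n})^+\le(\delta^{\alpha_n}_{\tau_{n+1}})^+
+\int_{\tau_n}^{\tau_{n+1}}\gamma_r\,dr
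-\int_{\tau_n}^{\tau_{n+1}}\one_{\{\delta_r^{\alpha_n}>0\}}V_r\,(dB_r-\beta_r\,dr).
\]
Since $\tilde Y$ satisfies the obstacle constraints,
$\delta^{\alpha_n}_{\tau_{n+1}}\le\delta^{\alpha_{n+1}}_{\tau_{n+1}}$. We sum
over $n$. The resulting stochastic integral is a martingale under the Girsanov
measure, by \eqref{L2} and the Burkholder--Davis--Gundy inequality. This proves
\eqref{est}. The last assertion follows because $\beta$ can be chosen freely
before time $s$.
\end{proof}

In particular, a system with given driver processes and terminal value has at
most one solution.

Part a) of the following theorem is the counterpart of results of
\cite{H03,FJD} for BSDEs without obstacles. Part b) follows the approximation
scheme of Lepeltier and San Mart\'{\i}n \cite{LSM}.

\begin{theorem}\label{thm:pos}
a) If $\omega$ is an Osgood modulus, then \eqref{pde} has a unique viscosity
solution, and \eqref{rbsde} has a unique solution for every $(t,x)$.

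\noindent b) Let $\omega$ be arbitrary. Assume (H4)-(i), and assume that
$\sigma\sigma^\top$ is positive definite at every point. Then there are
viscosity solutions $\underline u$ and $\bar u$ such that every solution of
\eqref{rbsde} satisfies $\underline u(s,X_s)\le Y_s\le\bar u(s,X_s)$.
Consequently, uniqueness for \eqref{pde} is equivalent to uniqueness for
\eqref{rbsde} at every $(t,x)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: approximation.} For integers $n\ge\omega(1)$, set
\[
\bar f^n_i:=\sup_{v\in\R^m}\{f_i(t,x,y+v,z)-n|v|\},\qquad
\underline f^n_i:=\inf_{v\in\R^m}\{f_i(t,x,y+v,z)+n|v|\}.
\]
These drivers are Lipschitz, and they satisfy (H4)-(i) if $f$ does. With
$\varepsilon_n:=\sup_{r\ge0}(\omega(r)-nr)$, which tends to $0$, we have
\[
f-\varepsilon_n\le\underline f^n\le\underline f^{n+1}\le f
\le\bar f^{n+1}\le\bar f^n\le f+\varepsilon_n.
\]
Let $\bar u^n$ and $\underline u^n$ be the solutions given by
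Theorem~\ref{thm:known}.

\textbf{Step 2: proof of a).} Let $Y$ and $\tilde Y$ solve \eqref{rbsde} for two
drivers which lie between $f$ and $f+\varepsilon$. By \eqref{L2}, the function
$\psi(s):=\cE[|Y_s-\tilde Y_s|]$ is continuous. Apply Lemma~\ref{lem:est} in
both directions with $\gamma=\varepsilon+\omega(|Y-\tilde Y|)$. Jensen's
inequality yields
\[
\psi(s)\le2\varepsilon T+2\int_s^T\omega(\psi(r))\,dr.
\]
By Bihari's inequality, $\sup_s\psi(s)$ is bounded by a quantity which does not
depend on $(t,x)$ and tends to $0$ with $\varepsilon$. So \eqref{rbsde} has at
most one solution, and $(\bar u^n)$ is uniformly Cauchy. Its limit is a
viscosity solution. Proposition~\ref{prop:freeze} gives the remaining claims.

\textbf{Step 3: comparison.} Let $Y$ and $\tilde Y$ be two solutions such that
the drivers and the terminal value of $Y$ are below those of $\tilde Y$. Suppose
that one of the two families of drivers, say $\hat f$, is Lipschitz and
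satisfies (H4)-(i). On $\{Y^i>\tilde Y^i\}$, the difference of the $i$-th driver
processes is at most
\[
\hat f_i(s,X_s,Y_s\vee\tilde Y_s,Z^i_s)-\hat f_i(s,X_s,\tilde Y_s,\tilde Z^i_s)
\le CU_s+C_z|Z^i_s-\tilde Z^i_s|.
\]
Lemma~\ref{lem:est} and Gronwall's lemma give $Y\le\tilde Y$.

\textbf{Step 4: proof of b).} By Step 3,
$\underline u^n\le\underline u^{n+1}\le\bar u^{n+1}\le\bar u^n$, and every
solution of \eqref{rbsde} lies between $\underline u^n(s,X_s)$ and
$\bar u^n(s,X_s)$. Let $\underline u$ and $\bar u$ be the pointwise limits. It
suffices to show that the convergence is locally uniform.

The Borel functions $\psi_n:=\varepsilon_n+\omega(|\bar u^n-\bar u|)$ tend to
$0$ pointwise and have a common polynomial bound. Apply Lemma~\ref{lem:est} to
the solutions for $\bar f^n$ and $\bar f^p$, $p\ge n$, with
$\gamma_s=\psi_n(s,X_s)$. Letting $p\to\infty$ and using \eqref{L2}, we get
\[
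|\bar u^n-\bar u|^2(t,x)\le C\,\E\int_t^T\psi_n^2(s,X^{t,x}_s)\,ds.
\]
Let $\tau_R$ be the exit time of $X$ from the ball $B_R$. By Krylov's estimate
\cite[Section 2.2]{Kry},
\[
\E\int_t^{\tau_R\wedge T}\psi_n^2(s,X_s)\,ds
\le C_R\|\psi_n^2\|_{L^{k+1}([0,T]\times B_R)},
\]
and the right-hand side tends to $0$ as $n\to\infty$. By the moment bounds for
$X$, the rest of the integral tends to $0$ as $R\to\infty$, uniformly in $n$ and
locally uniformly in $(t,x)$. The same argument applies to $\underline u^n$.
\end{proof}

\section{The main result: a well-posed system of PDEs whose reflected BSDEs have
a continuum of solutions}

From now on $k=d=1$, $b=0$, $\sigma=1$, and $g_{ij}=1$ for $i\ne j$. Thus
$X_s=x+B_s-B_t$, and the obstacle constraints say that $|Y^i-Y^j|\le1$ for all
$i,j$. The drivers will not depend on $z$, so Lemma~\ref{lem:est} applies with
$\beta=0$.

The idea is as follows. At each time of an increasing sequence $(t_n)$, the
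obstacle forces $Y^2=Y^1-1$. The second mode thereby stores the value of the
first, and $f_1$ feeds it back with a negative sign. A small perturbation
$\delta$ of $Y^1$ then obeys
\[
\delta_{t_n}=\E\big[(1-A_n)\,\delta_{t_{n+1}}\,\big|\,\cF_{t_n}\big],
\]
where $A_n\ge0$ is a functional of the path on $[t_n,t_{n+1}]$. A Markovian
perturbation sees only the average of $1-A_n$ along a Brownian bridge, which
will lie in $[-1,1]$. A path-dependent perturbation can follow the sign of
$1-A_n$, and is amplified. We first construct this functional. Throughout,
$q:=9/10$.

\begin{lemma}\label{lem:cell}
Let $W$ be a standard Brownian motion. There exist constants $\kappa,L>0$ and a
smooth function $a:\R^2\to[0,\infty)$, with $a(s,x)$ $1$-periodic in $x$ and
zero for $s\notin[\frac13,\frac23]$, such that the following holds. Put
\[
A^x:=\int_0^1a(s,x+W_s)\,ds,\qquad
G:=\Big\{W_1\ge\kappa,\ \min_{[0,1]}W\ge-L\Big\}.
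\]
Then, for every $x\in\R$,
\begin{equation}\label{cell}
\E[A^x\,|\,W_1]\le2\qquad\text{and}\qquad\E\big[|1-A^x|\,\one_G\big]\ge1/q.
\end{equation}
\end{lemma}

\begin{proof}
A Gaussian variable with mean $\mu$ and variance $v$, taken modulo $1$, has
density
\[
1+2\sum_{j\ge1}e^{-2\pi^2j^2v}\cos\big(2\pi j(y-\mu)\big).
\]
If $v\ge\frac29$, this density differs from $1$ by at most
$2\sum_{j\ge1}e^{-4j}<\frac1{20}$. For $s\in[\frac13,\frac23]$, the law of
$x+W_s$ given $W_1$ is Gaussian with variance $s(1-s)\ge\frac29$.

Choose a smooth $1$-periodic function $a_0\ge0$ which vanishes on
$[0,\frac9{10}]$ and satisfies $\int_0^1a_0=\frac{19}{10}$. Choose
$\delta\in(0,\frac16)$ with $\|a_0'\|_\infty\sqrt\delta\le\frac1{20}$, and a
smooth probability density $\rho$ supported in $[\frac12,\frac12+\delta]$. Set
$a(s,x):=\rho(s)a_0(x)$. Then
\[
\E[A^x\,|\,W_1]\le\tfrac{21}{20}\cdot\tfrac{19}{10}<2.
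\]
Next, $\int_0^1|1-a_0|\ge\frac9{10}+\frac{18}{10}$. Conditioning on $W_1$, we
obtain
\[
\E\big[|1-a_0(x+W_{1/2})|\,\one_{\{W_1>0\}}\big]
\ge\tfrac12\cdot\tfrac{19}{20}\cdot\tfrac{27}{10}>\tfrac54.
\]
Moreover, $\E|A^x-a_0(x+W_{1/2})|\le\|a_0'\|_\infty\sqrt\delta\le\frac1{20}$.
Take $\kappa$ so small and $L$ so large that
$(1+\|a_0\|_\infty)\,\PP(\{W_1>0\}\setminus G)\le\frac1{20}$. Then
$\E[|1-A^x|\one_G]\ge\frac54-\frac1{10}>\frac{10}9$.
\end{proof}

\paragraph{The drivers.}
Fix $a,\kappa,L$ as in the lemma. Put $M:=\|a\|_\infty$, which is an absolute
constant, and $S:=T/3$. The construction depends on a number $r_0>0$ and a
sequence $(\Delta_n)_{n\ge0}$. For the moment we only require
\begin{equation}\label{param}
Mr_0\le\tfrac1{20},\qquad\sum_{n\ge0}\Delta_n=S,\qquad
\inf_n\,(n+1)^2\Delta_n>0.
\end{equation}
Set
\[
r_n:=r_0q^n,\qquad P_n:=Mr_n,\qquad t_n:=\sum_{j<n}\Delta_j,\qquad
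x_n:=\kappa\sum_{j<n}\sqrt{\Delta_j}.
\]
Then $t_n\uparrow S$ and $x_n\uparrow\infty$. Let $J_n$ be the closed middle
third of $[t_n,t_{n+1}]$. We fix smooth functions on $\R$ as follows:
\begin{itemize}
\item[a)] $\varphi$ satisfies $0\le\varphi'\le1$, $|\varphi|\le2$, and
$\varphi(v)=v$ on $[-1,1]$;
\item[b)] $\chi$ has values in $[0,1]$, equals $0$ on $(-\infty,-1]$, and equals
$1$ on $[0,\infty)$;
\item[c)] $p$ is non-positive on $(0,\frac13)$ with integral $-2$ there,
non-negative on $(\frac23,1)$ with integral $1$ there, and zero elsewhere;
\item[d)] $\lambda_1\ge0$ is supported in $(S,2S)$ with integral $\frac12$, and
$\lambda_2\ge0$ is supported in $(2S,T)$ with integral $2$.
\end{itemize}
Define $\varphi_n(v):=r_n\varphi(v/r_n)$ and
\[
a_n(t,x):=\frac{\chi(x-x_n+L\sqrt T)}{\Delta_n}\,
a\Big(\frac{t-t_n}{\Delta_n},\frac{x}{\sqrt{\Delta_n}}\Big),\qquad
\ell(y):=\begin{cases}y^2+1,&m=2,\\ y^2-y^3+\frac12,&m\ge3,\end{cases}
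\]
where the superscripts on $y$ denote coordinates. The drivers are
\begin{equation}\label{drivers}
\begin{aligned}
f_1(t,x,y)&:=-\sum_{n\ge0}a_n(t,x)\,\varphi_n\big(\ell(y)-P_n\big),\\
f_2(t)&:=\sum_{n\ge0}\frac{P_n}{\Delta_n}\,
p\Big(\frac{t-t_n}{\Delta_n}\Big)-\lambda_2(t),\\
f_j(t)&:=\lambda_1(t)-\lambda_2(t)\qquad(j\ge3).
\end{aligned}
\end{equation}
For $0\le N\le\infty$, let $f^N$ be the family obtained by keeping only the
terms $n<N$ in $f_1$ and leaving the other drivers unchanged. Thus $f^\infty=f$.

Since $x_n\to\infty$, the first sum in \eqref{drivers} is locally finite. By
\eqref{param}, $\sum_nP_n\Delta_n^{-l}<\infty$ for every $l$. Hence all these
drivers are bounded and $C^\infty$, and $f^N\to f$ uniformly. They are
continuous in $(t,x)$ uniformly in $y$, and $f^N$ is Lipschitz when $N<\infty$.

Let $\mathcal D$ be the set of progressively measurable processes $F$ on
$[0,T]$ such that
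\[
|F_s|\le\sum_{n\ge0}\frac{2P_n}{\Delta_n}\one_{J_n}(s).
\]
Every process $f^N_1(s,X_s,Y_s)\one_{\{s\ge t\}}$ belongs to $\mathcal D$. For
$F\in\mathcal D$,
\begin{equation}\label{small}
\int_{t_n}^{t_{n+1}}|F_s|\,ds\le\tfrac23P_n,\qquad
\int_{t_n}^T|F_s|\,ds\le\tfrac13q^n.
\end{equation}
When the first driver process is given, the system can be solved explicitly.

\begin{proposition}\label{prop:explicit}
Let $F\in\mathcal D$, and let $\xi$ be square integrable and
$\cF_T$-measurable, with $|\xi^i-\xi^j|\le1$ for all $i,j$. The system on
$[0,T]$ with terminal value $\xi$ and driver processes $(F,f_2,\dots,f_m)$ has a
unique solution $Y=Y^{\xi,F}$. It satisfies
\begin{align}
Y^1_s&=\E\Big[\xi^1+\int_s^TF_r\,dr\,\Big|\,\cF_s\Big]&&(s\le T),\label{y1}\\
Y^2_{t_n}&=Y^1_{t_n}-1&&(n\ge0),\label{y2a}\\
Y^2_s&=\E[Y^1_{t_{n+1}}\,|\,\cF_s]-1+P_n&&(s\in J_n),\label{y2b}\\
Y^j_s&=\E[\xi^1\,|\,\cF_s]-\tfrac12&&(j\ge3,\ s\le S).\label{y3}
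\end{align}
\end{proposition}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:est}, so we only have to exhibit a
solution.

\textbf{Step 1: the candidate.} Define $Y^1$ by \eqref{y1}, with $K^1=0$ and
with $Z^1$ given by martingale representation. For $j\ge2$, consider the scalar
BSDE reflected above the obstacle $0$, with driver process $f_j-F$ and terminal
value $\xi^j-\xi^1+1\in[0,2]$. By \cite{EK} it has a solution $D^j$, with a
continuous reflecting process $K^j$, and
\[
D^j_s=\operatorname*{ess\,sup}_{s\le\tau\le T}
\E\big[\Phi^j(\tau)-\Phi^j(s)\,\big|\,\cF_s\big]\qquad(s<T).
\]
Here $\tau$ ranges over stopping times, and
\[
\Phi^j(\tau):=\int_0^\tau(f_j(r)-F_r)\,dr+(\xi^j-\xi^1+1)\one_{\{\tau=T\}}.
\]
Put $Y^j:=Y^1-1+D^j$. This process has terminal value $\xi^j$, driver $f_j$ and
reflecting process $K^j$. Also $Y^j\ge Y^1-1$, and $K^j$ grows only when equality
holds. Therefore $Y$ is a solution provided that
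\begin{equation}\label{constr}
D^j\le2\quad\text{and}\quad|D^j-D^l|\le1\qquad(j,l\ge2).
\end{equation}

\textbf{Step 2: the interval $[2S,T]$.} Here $f_j-F=-\lambda_2\le0$ for every
$j\ge2$. So \eqref{constr} follows from the formula for $D^j$ and from
$|\xi^j-\xi^l|\le1$. Since $\int\lambda_2=2$, each path of $\Phi^j$ attains its
maximum over $[2S,T]$ at $2S$.

\textbf{Step 3: the modes $j\ge3$ on $[0,2S]$.} We have $F=0$ after $S$,
$\int|F|\le\frac13$ and $\int\lambda_1=\frac12$. Hence each path of $\Phi^j$
attains its maximum over $[0,T]$ at $2S$, and
\[
D^j_s=\E\Big[\int_s^{2S}(\lambda_1(r)-F_r)\,dr\,\Big|\,\cF_s\Big]\in[0,1]
\qquad(s\le2S).
\]
This gives \eqref{y3}.

\textbf{Step 4: mode $2$ on $[0,2S]$.} On $[S,2S]$ the function $\Phi^2$ is
constant, so $D^2=0$ there. On the first third of $[t_n,t_{n+1}]$, $\Phi^2$ is
non-increasing and loses $2P_n$. On the middle third its variation is at most
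$\frac23P_n$. On the last third it is non-decreasing and gains $P_n$.
Consequently, on every path:
\begin{itemize}
\item the maximum of $\Phi^2$ over $[t_n,T]$ is attained at $t_n$;
\item for $s\in J_n$, its maximum over $[s,T]$ is attained at $t_{n+1}$.
\end{itemize}
It follows that $D^2_{t_n}=0$, that $0\le D^2\le2P_n\le1$ on $[t_n,t_{n+1}]$,
and that
\[
D^2_s=P_n-\E\Big[\int_s^{t_{n+1}}F_r\,dr\,\Big|\,\cF_s\Big]\qquad(s\in J_n).
\]
This gives \eqref{y2a} and \eqref{y2b}. On $[0,2S]$ all the $D^j$ take values in
$[0,1]$, which completes the proof of \eqref{constr}.
\end{proof}

To treat all values of $m$ together, set
\[
(\zeta,\Lambda_s):=\begin{cases}(\xi^1,\,0),&m=2,\\
(0,\,\E[\xi^1|\cF_s]),&m\ge3,\end{cases}
\]
and
\begin{equation}\label{eta}
\eta_n:=Y^1_{t_n}-\Lambda_{t_n}
=\E\Big[\zeta+\int_{t_n}^TF_r\,dr\,\Big|\,\cF_{t_n}\Big].
\end{equation}
The system now reduces to a scalar equation, which is an anticipated BSDE of the
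kind introduced by Peng and Yang \cite{PY}.

\begin{corollary}\label{cor:red}
Let $N\le\infty$. The solutions of \eqref{rbsde} with drivers $f^N$ and terminal
value $\xi$ are exactly the restrictions to $[t,T]$ of the processes
$Y^{\xi,F}$, $F\in\mathcal D$, for which
\begin{equation}\label{fixed}
F_s=-\sum_{n<N}a_n(s,X_s)\,\varphi_n\big(\E[\eta_{n+1}\,|\,\cF_s]\big)
\qquad ds\otimes d\PP\text{-a.e.\ on }[t,T].
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{y2b} and \eqref{y3}, we have
$\ell(Y^{\xi,F}_s)-P_n=\E[\eta_{n+1}|\cF_s]$ on $J_n$. So \eqref{fixed} says that
$F_s=f^N_1(s,X_s,Y^{\xi,F}_s)$, and then $Y^{\xi,F}$ is a solution. Conversely,
if $Y$ is a solution and $F_s:=f_1^N(s,X_s,Y_s)\one_{\{s\ge t\}}$, then
$Y=Y^{\xi,F}$ on $[t,T]$ by Lemma~\ref{lem:est}.
\end{proof}

For $t_n\ge t$, the process
$W^n_s:=(B_{t_n+s\Delta_n}-B_{t_n})/\sqrt{\Delta_n}$, $s\in[0,1]$, is a Brownian
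motion independent of $\cF_{t_n}$. Let $A_n$ and $G_n$ be the objects of
Lemma~\ref{lem:cell} built from $W^n$ and the point $X_{t_n}/\sqrt{\Delta_n}$.
Let $\cG_n:=\cF_{t_n}\vee\sigma(W^n_1)$. Then \eqref{cell} gives
\begin{equation}\label{celln}
\E[A_n\,|\,\cG_n]\le2,\qquad
\mu_n:=\E\big[|1-A_n|\one_{G_n}\,\big|\,\cF_{t_n}\big]\ge1/q.
\end{equation}
By the definition of $a_n$,
\begin{equation}\label{cut}
0\le\int_{t_n}^{t_{n+1}}a_n(s,X_s)\,ds\le A_n,\qquad
\text{with equality on the right on }\{X_{t_n}\ge x_n\}\cap G_n.
\end{equation}
The first inequality in \eqref{celln} makes Markovian solutions stable.

\begin{proposition}\label{prop:markov}
Let $N\le\tilde N\le\infty$, and let $h,\tilde h$ satisfy (H3). Let $Y$ and
$\tilde Y$ be Markovian solutions of \eqref{rbsde}, started at the same $(t,x)$,
with data $(f^N,h)$ and $(f^{\tilde N},\tilde h)$. Then
\[
|Y_s-\tilde Y_s|\le(1+M)\big(\|h-\tilde h\|_\infty+q^N\one_{\{N<\tilde N\}}\big),
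\qquad s\in[t,T].
\]
\end{proposition}

\begin{proof}
We may assume that $\|h-\tilde h\|_\infty<\infty$. Let $F$ and $\tilde F$ be the
processes of Corollary~\ref{cor:red}, taken to be zero before $t$. Fix a finite
$n_1\le N$ and put
\[
e:=\Big\|\int_{t_{n_1}}^T|F_r-\tilde F_r|\,dr\Big\|_\infty,\qquad
\varepsilon:=\|h-\tilde h\|_\infty+e.
\]
By \eqref{small}, $e\le q^{n_1}$. Also $e=0$ if $n_1=N=\tilde N$. It is enough
to prove that $|Y_s-\tilde Y_s|\le(1+M)\varepsilon$, since we can then take
$n_1=N$ if $N<\infty$ and let $n_1\to\infty$ otherwise. For $s\ge t_{n_1}$ this
bound follows from Lemma~\ref{lem:est}. So suppose that $t<t_{n_1}$.

\textbf{Step 1: the times $t_n$.} Put $\delta_n:=\eta_n-\tilde\eta_n$. By
\eqref{eta}, these variables are bounded, and
$\|\delta_{n_1}\|_\infty\le\|\zeta-\tilde\zeta\|_\infty+e$. Let $n<n_1$ be such
that $t_n\ge t$. Since $0\le\varphi_n'\le1$, equation \eqref{fixed} gives
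\[
F_s-\tilde F_s=-c_s\,a_n(s,X_s)\,\E[\delta_{n+1}\,|\,\cF_s]
\quad\text{on }[t_n,t_{n+1}],
\]
where $c$ is progressively measurable with values in $[0,1]$. By \eqref{eta}
and the tower property,
\[
\delta_n=\E\big[(1-\Gamma)\,\delta_{n+1}\,\big|\,\cF_{t_n}\big],\qquad
\Gamma:=\int_{t_n}^{t_{n+1}}c_s\,a_n(s,X_s)\,ds.
\]
Both solutions are Markovian, and $\Lambda_s$, $\tilde\Lambda_s$ are functions
of $X_s$. Thus $\delta_{n+1}$ is a function of $X_{t_{n+1}}$, so it is
$\cG_n$-measurable. We may therefore replace $\Gamma$ by $\E[\Gamma|\cG_n]$,
which lies in $[0,2]$ by \eqref{cut} and \eqref{celln}. Hence
\[
\|\delta_n\|_\infty\le\|\delta_{n+1}\|_\infty.
\]
One of $\zeta-\tilde\zeta$ and $\Lambda-\tilde\Lambda$ is zero, and the other is
bounded by $\|h-\tilde h\|_\infty$. Using \eqref{y2a}, \eqref{y3} and
\eqref{eta}, we conclude that
\[
|\delta_n|\le\varepsilon\quad\text{and}\quad
|Y_{t_n}-\tilde Y_{t_n}|\le\varepsilon\qquad\text{whenever }t\le t_n\le t_{n_1}.
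\]

\textbf{Step 2: the other times.} Let $s\ge t$ belong to $[t_n,t_{n+1}]$, with
$n<n_1$. By \eqref{fixed} and Step 1,
$|F-\tilde F|\le M\varepsilon/\Delta_n$ on $[s,t_{n+1}]$.
Lemma~\ref{lem:est}, applied in both directions with $s'=t_{n+1}$, gives
$|Y_s-\tilde Y_s|\le(1+M)\varepsilon$.
\end{proof}

The second inequality in \eqref{celln} produces the other solutions.

\begin{proposition}\label{prop:nonmarkov}
Let $h$ satisfy (H3). If $m=2$, assume also that $h_1=0$. Then for every $(t,x)$
with $t<S$, system \eqref{rbsde} with drivers \eqref{drivers} has a continuum of
distinct solutions. If $t=0$ and $x\ge0$, then for every $|\theta|\le r_0$ there
is a solution with $\eta_0=\theta$.
\end{proposition}

\begin{proof}
The assumptions give $\zeta=0$. If $t=0$ and $x\ge0$, put $n_0=0$. Otherwise let
$n_0$ be the smallest $n$ with $t_n>t$. In both cases
$\PP(X_{t_{n_0}}\ge x_{n_0})>0$. For $|\theta|\le r_{n_0}$, define
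\begin{equation}\label{nu}
\nu_{n_0}:=\theta\,\one_{\{X_{t_{n_0}}\ge x_{n_0}\}},\qquad
\nu_{n+1}:=\nu_n\,\frac{\operatorname{sgn}(1-A_n)\,\one_{G_n}}{\mu_n}
\quad(n\ge n_0).
\end{equation}
Then $\nu_n$ is $\cF_{t_n}$-measurable, and $|\nu_n|\le r_n$ by \eqref{celln}.
On $G_n$ we have $X_{t_{n+1}}-X_{t_n}\ge x_{n+1}-x_n$. So, by induction,
$X_{t_n}\ge x_n$ on $\{\nu_n\ne0\}$. By \eqref{cut},
\begin{equation}\label{active}
\nu_{n+1}\int_{t_n}^{t_{n+1}}a_n(s,X_s)\,ds=\nu_{n+1}A_n\qquad(n\ge n_0).
\end{equation}

Define $F\in\mathcal D$ to be zero outside $[t,S)$, and put
\begin{equation}\label{Fnu}
F_s:=-a_n(s,X_s)\,\varphi_n\big(\E[\nu_{n+1}\,|\,\cF_s]\big)
\quad\text{for }s\in[t_n,t_{n+1}),\ s\ge t.
\end{equation}
Only indices with $n+1\ge n_0$ occur here. Since $|\nu_{n+1}|\le r_n$, the
function $\varphi_n$ acts as the identity in \eqref{Fnu}. For $n\ge n_0$, the
tower property, \eqref{active} and \eqref{nu} give
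\begin{equation}\label{rec}
\E\Big[\nu_{n+1}+\int_{t_n}^{t_{n+1}}F_s\,ds\,\Big|\,\cF_{t_n}\Big]
=\E\big[(1-A_n)\,\nu_{n+1}\,\big|\,\cF_{t_n}\big]=\nu_n.
\end{equation}
We iterate this identity and use $\|\nu_n\|_\infty\to0$. This yields
$\nu_n=\E[\int_{t_n}^TF_s\,ds\,|\,\cF_{t_n}]=\eta_n$ for $n\ge n_0$. Hence
\eqref{Fnu} is equation \eqref{fixed}, and Corollary~\ref{cor:red} provides a
solution. Different values of $\theta$ give different values of $\eta_{n_0}$,
and therefore different solutions.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. Let $T>0$, $m\ge2$
and $\varepsilon>0$. Take $\mathcal L=\frac12\partial_{xx}$ on $\R$, and
$g_{ij}=1$ for $i\ne j$. There exist drivers $(f_i)_{i\in\cI}$, independent of
$z$, with the following properties.
\begin{itemize}
\item[i)] They are bounded, of class $C^\infty$, and satisfy (H1)$_\omega$. The
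drivers $f_2,\dots,f_m$ depend only on $t$. The driver $f_1$ is independent of
$y^1$, non-increasing in $y^2$, and non-decreasing in $y^j$ for $j\ge3$.
Moreover, $|D_yf_1|\le C(1+|x|)^{2+\varepsilon}$.
\item[ii)] For every $h$ satisfying (H3), system \eqref{pde} has a unique
viscosity solution $u_h$. With the absolute constant $M$ above,
\[
\|u_h-u_{\tilde h}\|_\infty\le(1+M)\|h-\tilde h\|_\infty.
\]
For every $(t,x)$, the process $u_h(s,X_s)$ is the only Markovian solution of
\eqref{rbsde}.
\item[iii)] Let $h$ satisfy (H3), with $h_1=0$ if $m=2$. For every $(t,x)$ with
$t<T/3$, system \eqref{rbsde} has a continuum of non-Markovian solutions, all
of which satisfy $|Y_s-u_h(s,X_s)|\le1$. There is $r_0>0$ such that, for $t=0$
and $x\ge0$, every vector
\[
u_h(0,x)+\theta\,(1,1,0,\dots,0),\qquad|\theta|\le r_0,
\]
is the initial value $Y_0$ of a solution.
\end{itemize}
\end{theorem}

\begin{proof}
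\textbf{Step 1: the parameters, and proof of i).} We have
$\int_{r_{n+1}}^{r_n}dr/\omega(r)\ge r_n/(10\,\omega(r_n))$, and so
\[
\sum_{n\ge0}\frac{4Mr_n}{\omega(r_n)}\le40M\int_0^{r_0}\frac{dr}{\omega(r)}.
\]
Choose $r_0\le1/(20M)$ so small that the right-hand side is less than $S$. With
$\varepsilon':=\varepsilon/(4+\varepsilon)$, set
\begin{equation}\label{Delta}
\Delta_n:=\frac{4Mr_n}{\omega(r_n)}+\frac{c}{(n+1)^{1+\varepsilon'}},
\end{equation}
where $c>0$ is determined by $\sum_n\Delta_n=S$. Then \eqref{param} holds, and
we take the drivers \eqref{drivers}. Their boundedness and regularity were noted
above, and their monotonicity properties can be read from \eqref{drivers}.

For $t\in[t_n,t_{n+1}]$, only the $n$-th term of $f_1$ can be non-zero. Since
$\omega$ is concave and non-decreasing,
\[
|f_1(t,x,y)-f_1(t,x,y')|\le\frac{4M}{\Delta_n}\min\{|y-y'|,r_n\}
\le\frac{\omega(r_n)}{r_n}\min\{|y-y'|,r_n\}\le\omega(|y-y'|).
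\]
For $t\ge S$ we have $f_1=0$. This proves (H1)$_\omega$.

If $a_n(t,x)\ne0$, then $x\ge x_n-L\sqrt T-1$. By \eqref{Delta}, this implies
$(n+1)^{(1-\varepsilon')/2}\le C(1+|x|)$. At such points,
\[
|D_yf_1|\le M/\Delta_n\le C(n+1)^{1+\varepsilon'}\le C(1+|x|)^{2+\varepsilon},
\]
because $2(1+\varepsilon')/(1-\varepsilon')=2+\varepsilon$.

\textbf{Step 2: proof of ii).} For $N<\infty$, Theorem~\ref{thm:known} gives a
viscosity solution $u^N$ for the data $(f^N,h)$, and $u^N(s,X_s)$ is a Markovian
solution of the corresponding RBSDEs. Proposition~\ref{prop:markov}, used at
$s=t$, gives
\[
\|u^N-u^{\tilde N}\|_\infty\le(1+M)q^N\qquad(N\le\tilde N<\infty).
\]
So $u^N$ converges uniformly. Since $f^N\to f$ uniformly, the limit $u_h$ is a
viscosity solution of \eqref{pde}. By Proposition~\ref{prop:freeze}, every
viscosity solution yields a Markovian solution of \eqref{rbsde}. The other
assertions of ii) now follow from Proposition~\ref{prop:markov} with
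$N=\tilde N=\infty$.

\textbf{Step 3: proof of iii).} Proposition~\ref{prop:nonmarkov} gives a
continuum of solutions. By ii), at most one of them is Markovian. Any two
solutions differ by at most $\frac23$, by Lemma~\ref{lem:est} and \eqref{small}.

Since $\zeta=0$, the process $F=0$ solves \eqref{fixed} for every $N$. For
$N<\infty$, Theorem~\ref{thm:known} then gives $u^N(s,X_s)=Y^{h(X_T),0}_s$.
Letting $N\to\infty$, we get $u_h(s,X_s)=Y_s^{h(X_T),0}$. By \eqref{y2a},
\eqref{y3} and \eqref{eta}, a solution started at $(0,x)$ with $\eta_0=\theta$
therefore has the initial value $u_h(0,x)+\theta(1,1,0,\dots,0)$.
\end{proof}

Theorems~\ref{thm:pos} and~\ref{thm:main} together give the exact range of the
equivalence.

\begin{corollary}
Fix $m\ge2$, $T>0$ and a modulus $\omega$. The following are equivalent:
\begin{itemize}
\item[a)] for all data satisfying (H1)$_\omega$, (H2) and (H3), if \eqref{pde}
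has exactly one viscosity solution, then \eqref{rbsde} has exactly one solution
for every $(t,x)$;
\item[b)] $\omega$ is an Osgood modulus.
\end{itemize}
\end{corollary}

\begin{remark}
The obstacles are what create the additional solutions in
Theorem~\ref{thm:main}. Without them the BSDE system with drivers
\eqref{drivers} is triangular: $Y^2,\dots,Y^m$ are explicit, and they
determine $Y^1$.
\end{remark}

\begin{remark}
One cannot take $\varepsilon=0$ in Theorem~\ref{thm:main}. Suppose that the
drivers are bounded, independent of $z$, and Lipschitz in $y$ with constant
$c(x)=C(1+|x|^2)$. Let $Y$ and $\tilde Y$ be two solutions which agree at a time
$s'$. Iterating Lemma~\ref{lem:est} gives, for $s\le s'$,
\[
|Y_s-\tilde Y_s|\le\E\Big[\frac1{n!}\Big(\int_s^{s'}c(X_r)\,dr\Big)^n
\sup_r|Y_r-\tilde Y_r|\,\Big|\,\cF_s\Big].
\]
If $s'-s$ is smaller than a constant depending only on $C$ and $T$, then
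$\exp\int_s^{s'}c(X_r)dr$ is square integrable. The right-hand side then tends
to $0$ as $n\to\infty$. Finitely many such steps give $Y=\tilde Y$.
\end{remark}

\section{Two complements: Lipschitz drivers and systems without obstacles}

The construction has a quantitative counterpart under the assumptions of
\cite{HMN}. An estimate for \eqref{rbsde} which is valid for all bounded
terminal values can be exponentially worse than the true estimate for
\eqref{pde}.

\begin{proposition}\label{prop:lip}
Let $m=2$, $\mathcal L=\frac12\partial_{xx}$ and $g_{12}=g_{21}=1$. For every
integer $N\ge1$ there are smooth bounded drivers, independent of $z$, satisfying
(H4)-(ii), and Lipschitz with constant at most $6MN/T$, such that:
\begin{itemize}
\item[i)] $\|u_h-u_{\tilde h}\|_\infty\le(1+M)\|h-\tilde h\|_\infty$ for all
$h,\tilde h$ satisfying (H3);
\item[ii)] for some bounded terminal value $\xi\ne0$, the solutions $Y^\xi$ and
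$Y^0$ of \eqref{rbsde} started at $(0,0)$, with terminal values $\xi$ and $0$,
satisfy $|Y^\xi_0-Y^0_0|\ge(10/9)^N\|\xi\|_\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose parameters satisfying \eqref{param}, with $\Delta_n=S/(2N)$ for $n<N$,
and use the drivers $f^N$. Their Lipschitz constant is at most
$M/\Delta_0=6MN/T$. Part i) follows from Theorem~\ref{thm:known} and
Proposition~\ref{prop:markov}.

For ii), note that solutions are unique by Lemma~\ref{lem:est} and Gronwall's
lemma. Define $\nu_0,\dots,\nu_N$ by \eqref{nu}, with $n_0=0$ and $\theta=r_0$.
Put $\xi:=(\nu_N,\nu_N)$, so that $\|\xi\|_\infty\le q^Nr_0$. Define $F$ by
\eqref{Fnu} before $t_N$, and by $0$ afterwards. Then $\eta_N=\nu_N$, and
\eqref{rec} gives $\eta_n=\nu_n$ for all $n\le N$. By Corollary~\ref{cor:red},
$Y^\xi=Y^{\xi,F}$ and $Y^0=Y^{0,0}$. Hence $Y^\xi_0-Y^0_0=(r_0,r_0)$, which also
shows that $\xi\neq0$.
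\end{proof}

Under (H4)-(i) there is no such gap. By Step 3 of the proof of
Theorem~\ref{thm:pos}, $Y^\xi$ then lies between the Markovian solutions whose
terminal payoffs are the constants $\pm\|\xi\|_\infty$.

Finally, uniqueness among Markovian solutions does not imply uniqueness for
ordinary BSDE systems either. This example is weaker than
Theorem~\ref{thm:main}, since its driver is not smooth and it concerns a single
terminal value. It uses the damping of the heat flow by an imaginary potential,
a mechanism known from the study of enhanced dissipation in shear flows
\cite{BCZ}.

\begin{proposition}
Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. There is a bounded
function $f:[0,T]\times\R\times\R^2\to\R^2$ satisfying (H1)$_\omega$ such that
the BSDE
\[
Y_s=\int_s^Tf(r,B_r,Y_r)\,dr-\int_s^TZ_r\,dB_r,\qquad s\in[0,T],
\]
has a continuum of bounded solutions, while $Y=0$ is its only Markovian
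solution.
\end{proposition}

\begin{proof}
\textbf{Step 1: the driver.} Identify $\R^2$ with $\mathbb C$; in this proof
$|\cdot|$ is the complex modulus. Let $\rho$ be a smooth probability density
supported in $(0,1)$, and put $M_1:=1+\log(1/q)\|\rho\|_\infty$. As in
\eqref{Delta}, choose $r_0>0$ and $c_0>0$ such that the numbers
\[
\Delta_n:=\frac{2M_1r_n}{\omega(r_n)}+\frac{c_0}{(n+1)^2},\qquad r_n=r_0q^n,
\]
have sum $T$. Put $t_n:=\sum_{j<n}\Delta_j$. For $t\in[t_n,t_{n+1})$, set
\[
c(t):=\frac{\log(1/q)}{\Delta_n}\,\rho\Big(\frac{t-t_n}{\Delta_n}\Big),\qquad
V(t,x):=\frac1{M\Delta_n}\,a\Big(\frac{t-t_n}{\Delta_n},\frac x{\sqrt{\Delta_n}}\Big).
\]
Let $R(t):=r_0\exp(-\int_0^tc)$, so that $R(t_n)=r_n$. Let $\Pi_t$ be the
projection onto the closed disc of radius $R(t)$ centred at $0$. Define
\[
f(t,x,y):=\big(c(t)+\im V(t,x)\big)\,\Pi_t(y)\quad(t<T),\qquad f(T,x,y):=0.
\]
On $[t_n,t_{n+1})$ we have $|c+\im V|\le M_1/\Delta_n$ and $R\le r_n$. Also
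$r_n/\Delta_n\to0$. As in Step 1 of the proof of Theorem~\ref{thm:main}, $f$ is
bounded and satisfies (H1)$_\omega$. For every complex $\theta$ with
$|\theta|\le1$, the BSDE is solved by $Z=0$ and
\[
Y_s=\theta R(s)\exp\Big(-\im\int_0^sV(r,B_r)\,dr\Big)\quad(s<T),\qquad Y_T=0.
\]

\textbf{Step 2: a contraction constant.} We claim that
\[
\vartheta:=\sup_x\,\E\Big[\big|\E[e^{\im A^x/M}\,|\,W_1]\big|\Big]<1.
\]
The expression is continuous and periodic in $x$, so the supremum is attained.
Suppose that it equals $1$ at some $x$. Then $e^{\im A^x/M}$ is a function of
$W_1$. Since $0\le A^x/M\le1$, so is $A^x$. The first inequality in \eqref{cell}
then gives $|1-A^x|\le1$, which contradicts the second.

\textbf{Step 3: Markovian solutions.} Let $Y$ be any solution. Apply It\^o's
formula to the convex function $(|y|^2+\delta)^{1/2}$, and note that
$\im\Pi_t(y)$ is orthogonal to $y$. Letting $\delta\to0$, we get
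\[
|Y_s|\le\int_s^Tc(r)R(r)\,dr=R(s).
\]
So the projection acts as the identity on $Y$. Put $w_s:=Y_s/R(s)$. Then
$w_s\exp(\im\int_0^sV(r,B_r)dr)$ is a martingale on $[0,T)$, bounded by $1$.
With $A_n$ and $\cG_n$ defined as in Section 4,
\[
w_{t_n}=\E\big[e^{\im A_n/M}w_{t_{n+1}}\,\big|\,\cF_{t_n}\big].
\]
If $Y$ is Markovian, then $w_{t_{n+1}}$ is $\cG_n$-measurable, and therefore
$\|w_{t_n}\|_\infty\le\vartheta\|w_{t_{n+1}}\|_\infty$. Since $|w|\le1$ and
$\vartheta<1$, it follows that $w_{t_n}=0$ for every $n$. The martingale
property gives $Y=0$.
\end{proof}

\end{document}
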